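# The Drori–Teboulle Stepsize Is Optimal for Proximal Gradient Descent: Exact Certificates for Constant and Composed Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact worst case of gradient descent on smooth convex functions is known for every constant stepsize. We solve the corresponding problem for the proximal gradient method on $F=f+\psi$. For every horizon $n$ and every normalized stepsize $h\in(0,2)$, the least $C$ such that $F(x_n)-F(z)\le CL\|x_0-z\|^2$ for all $z$ is

$$\max\left\{\frac1{4nh},\ \frac{(h-1)^{2n}}{2\,(1-(h-1)^{2n})}\right\}.$$

As a consequence, the Drori–Teboulle stepsize is the unique minimax optimal constant stepsize for composite problems, and its worst-case optimality gap is exactly $L\|x_0-x_\star\|^2/(4nh)$. We also obtain exact composite rates for long-step schedules. After one prepended step, every basic $f$-composable schedule has a composite guarantee better than its original smooth guarantee. This halves the best known constant in the silver rate for proximal gradient descent. Both results follow from one inequality between Fenchel–Young gaps, which we propagate backward along the trajectory.

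## 1 Introduction

Let $f$ be convex and $L$-smooth, let $\psi$ be proper, closed and convex, and put $F=f+\psi$. Proximal gradient descent is the iteration

$$x_{i+1}=\operatorname{prox}_{(h_i/L)\psi}\bigl(x_i-(h_i/L)\nabla f(x_i)\bigr),\qquad i=0,\dots,n-1. \tag{1}$$

For a constant schedule $h_i=h$, let $C_n(h)$ be the least constant such that

$$F(x_n)-F(z)\le C_n(h)\,L\|x_0-z\|^2 \tag{2}$$

for all such problems, in every dimension, and for all $x_0$ and $z$. Let $\tau_n(h)\le C_n(h)$ be the least constant when $z$ must be a minimizer.

For $\psi=0$, Drori and Teboulle [5] conjectured the exact worst case and Kim [10] proved it. The best constant stepsize in that setting is the unique root $\bar h_n\in[3/2,2)$ of

$$(1+2nh)(h-1)^{2n}=1. \tag{3}$$

It satisfies $\bar h_1=3/2$ and $\bar h_n\to2$. Zhang [14] gave a rank-one certificate at this stepsize. Zhao [16] proved that a related balanced constant schedule is $s$-composable in the sense of Grimmer, Shu, and Wang [8].

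Less is known when $\psi\ne0$. For $h\le1$, the classical bound of Beck and Teboulle [1] was studied by performance estimation in [11] and sharpened to the exact value $1/(4nh)$ by Teboulle and Vaisbourd [12]. Exact last-iterate results with gradient noise were recently obtained by Grimmer and Shen [7], for $\psi=0$ and steps up to $3/2$, and by Condat and Richtárik [4] for the proximal method. We claim no novelty for $h\le 3/2$. We know of no composite result that reaches $\bar h_n$ for $n\ge2$ or identifies the best constant stepsize.

**Theorem 1.1 (Constant steps).** Let $n\ge1$, $h\in(0,2)$ and $\rho=(h-1)^{2n}$. Then

$$C_n(h)=\max\left\{\frac1{4nh},\ \frac{\rho}{2(1-\rho)}\right\}.$$

Moreover, $\tau_n(h)=1/(4nh)$ for $0<h\le\bar h_n$, and $\bar h_n$ is the unique minimizer of $\tau_n$ over $(0,\infty)$.

The obvious analogue of the smooth formula, $\tau_n(h)=\max\{1/(4nh),\rho/2\}$, is false. A two-dimensional example violates it just beyond $\bar h_n$.

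The second result concerns the basic $f$-composable schedules of [8, 15], recalled in Section 6. Such a schedule $\mathbf b$ has smooth worst-case constant $1/(2+4\sum_i b_i)$. The best of them are conjectured to be minimax optimal when $\psi=0$.

**Theorem 1.2 (Composed schedules).** Let $\mathbf b$ be basic $f$-composable, and let $\mathbf h=[\,]\triangleright\mathbf b$ be its $f$-join with the empty schedule, which prepends one step in $[3/2,2)$. Then (1) satisfies

$$F(x_n)-F(z)\le\frac{L\|x_0-z\|^2}{4\sum_ih_i}\qquad\text{for all }x_0,z.$$

Equality is attained with $z$ a minimizer. The constant is strictly smaller than $1/(2+4\sum_ib_i)$.

Put $p_{\rm s}=\log_2(1+\sqrt2)$. With the optimized schedules of [8, 15], Theorem 1.2 gives a constant of at most $(0.212+o(1))\,n^{-p_{\rm s}}$. The composite bound of Bok and Altschuler [2, 3] is about $0.43\,n^{-p_{\rm s}}$. The exponent cannot be improved [9].

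**Proof idea.** We bound the decrease over the last $k$ steps from below by two weighted Fenchel–Young gaps and one square. Adding a step at the front leaves a quadratic form in four vectors. The linear and the quadratic worst cases both lie in its kernel, so positivity reduces to a $2\times2$ calculation.

The main difficulty is the first step. There $\psi(x_0)$ may be infinite, so the certificate cannot use it. We replace it by one extra multiplier linking the first subgradient to later iterates, and then show that the remaining certificate has enough slack to pay for this multiplier.

The backward induction is related to the moving comparison points of Zamani and Glineur [13]. The use of suffixes, with positivity coming from concavity between two zeros, follows [16]. In Section 6, choosing the multipliers of $\psi$ to cancel cross terms and leave a Laplacian remainder is an idea of Bok and Altschuler [2, 3].

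**Contributions.** We give:

1. the exact constant in (2) for all horizons and all stepsizes in $(0,2)$;
2. the minimax optimal constant stepsize and its exact rate;
3. a counterexample to the natural composite analogue of the smooth formula; and
4. exact composite rates for optimized long-step schedules, at the cost of one iteration.

**Organization.** Section 2 introduces the inequality that we propagate. Section 3 constructs the certificate, and Section 4 verifies the conditions on the extra multiplier. Section 5 proves the lower bounds, and Section 6 treats composed schedules.

## 2 Problem statement and reduction

Dividing $F$ by $L$, we assume $L=1$. One step from $x$ can be written as

$$x^+=x-h(g+s),\qquad g=\nabla f(x),\quad s\in\partial\psi(x^+).$$

### 2.1 Fenchel–Young gaps

Define

$$\ell_S(x)=\langle S,x\rangle-\psi^*(S),\qquad E_\psi(x,S)=\psi(x)-\ell_S(x),$$

$$E_f(x,G)=f(x)+f^*(G)-\langle G,x\rangle,\qquad \varepsilon(x,G)=E_f(x,G)-\tfrac12\|G-\nabla f(x)\|^2 .$$

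The function $E_\psi(x,\cdot)$ is convex and nonnegative, and it vanishes on $\partial\psi(x)$. Because $f^*$ is $1$-strongly convex, $\varepsilon(x,\cdot)$ is convex and nonnegative, and it vanishes at $\nabla f(x)$. The inequalities $\varepsilon(x_i,\nabla f(x_j))\ge0$ are the usual interpolation inequalities.

### 2.2 The inequality that suffices

To parameters $\rho\in(0,1)$ and $H>(1-\rho)/2$ we attach

$$u=1-\rho,\qquad N=\frac{2H}{u},\qquad Y=\rho N,\qquad a=\frac{2H}{N-1}. \tag{4}$$

The three conditions $a\le1$, $Y\ge1$ and $(1+2H)\rho\ge1$ are equivalent, and they become equalities together. Primed parameters are related in the same way.

**Definition 2.1.** A run of (1) from $x$ to $x_{\rm end}$ satisfies $\mathcal P(\rho,H,b)$, where $0<b\le1$, if there are vectors $G,S$ with

$$F(x_{\rm end})\le f(x)-aE_f(x,G)+(1-b)\psi(x)+b\,\ell_S(x)-H\|G+S\|^2. \tag{5}$$

When $b=1$, the term containing $\psi(x)$ is omitted.

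For $x\in\operatorname{dom}\psi$, inequality (5) reads

$$F(x)-F(x_{\rm end})\ge aE_f(x,G)+bE_\psi(x,S)+H\|G+S\|^2.$$

**Lemma 2.2 (Reduction).** If $\mathcal P(\rho,H,1)$ holds with $Y=1$, then $F(x_{\rm end})-F(z)\le\|x-z\|^2/(4H)$ for every $z$.

*Proof.* Here $a=1$. By Fenchel's inequality, the right side of (5) is at most $F(z)+\langle G+S,x-z\rangle-H\|G+S\|^2$. Maximize over $G+S$. ∎

**Lemma 2.3 (Lowering $H$).** Let $u/2<\tilde H\le H$. For all $G,S$ there is $\tilde G$ such that

$$\tilde aE_f(x,\tilde G)+\tilde H\|\tilde G+S\|^2\le aE_f(x,G)+H\|G+S\|^2 .$$

Thus $\mathcal P(\rho,H,b)$ implies $\mathcal P(\rho,\tilde H,b)$ with the same $S$.

*Proof.* Put $\theta=a/\tilde a\in(0,1]$ and $\tilde G=\theta G+(1-\theta)g$. Strong convexity gives

$$\tilde aE_f(x,\tilde G)\le aE_f(x,G)-\tfrac{a(1-\theta)}2\|G-g\|^2 .$$

By (4), $1/\tilde H=1/H+2(1-\theta)/a$. Hence Cauchy–Schwarz gives

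$$\tilde H\|\tilde G+S\|^2\le H\|G+S\|^2+\tfrac{a(1-\theta)}2\|G-g\|^2.$$

Add the two inequalities. ∎

## 3 The one-step certificate

In this section $h\in(1,2)$, $r=h-1$ and $\alpha=1-r$. A run consists of a step $x\to x^+$ followed by a *tail*. Primed quantities, including the vectors $G',S'$ in (5), belong to the tail. Put $g^+=\nabla f(x^+)$ and

$$p=g+s,\qquad w=g^++s,\qquad q=G'+s,\qquad \delta=s-S'.$$

### 3.1 The remainder of one step

**Lemma 3.1.** Let $a',\beta\in[0,1]$ and $a>0$, and let $H,H',\kappa$ be real. Let $\lambda_0,\lambda_1,\lambda_2\ge0$ sum to one, with

$$a\lambda_1\le1-a',\qquad a\lambda_2\le a'. \tag{6}$$

Put $G=\lambda_0g+\lambda_1g^++\lambda_2G'$ and $S=s-\kappa\delta$. Then

$$\begin{aligned}&F(x^+)-a'E_f(x^+,G')-\beta E_\psi(x^+,S')-H'\|G'+S'\|^2\\&\qquad\le f(x)-aE_f(x,G)+(1-\beta)\ell_s(x)+\beta\ell_{S'}(x)-H\|G+S\|^2-\Psi,\end{aligned} \tag{7}$$

where, with $v=\lambda_0p+\lambda_1w+\lambda_2q$,

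$$\begin{aligned}\Psi={}&\tfrac12\|p\|^2+(1-a')\bigl(\tfrac12\|w\|^2+r\langle w,p\rangle\bigr)+a'\bigl(\tfrac12\|q\|^2+r\langle q,p\rangle\bigr)\\&-\beta h\langle\delta,p\rangle+H'\|q-\delta\|^2-\tfrac a2\|v-p\|^2-H\|v-\kappa\delta\|^2 .\end{aligned}$$

*Proof.* Put $D=\varepsilon(x,g^+)$. Since $x-x^+=hp$, the definitions give

$$\begin{aligned}f(x^+)&=f(x)-h\langle g^+,p\rangle-\tfrac12\|p-w\|^2-D,\\E_f(x^+,G')&=\varepsilon(x,G')-D+\tfrac12\|q\|^2-\tfrac12\|w\|^2+r\langle q-w,p\rangle,\\\psi(x^+)-\beta E_\psi(x^+,S')&=(1-\beta)\ell_s(x)+\beta\ell_{S'}(x)-h\langle s-\beta\delta,p\rangle .\end{aligned}$$

By (6) and convexity,

$$(1-a')D+a'\varepsilon(x,G')\ge a\varepsilon(x,G)=aE_f(x,G)-\tfrac a2\|v-p\|^2 .$$

Substitute these four relations, using $G'+S'=q-\delta$ and $G+S=v-\kappa\delta$. ∎

Identities between quadratic forms can be checked with scalar variables. For $d\in\mathbb R$, put $\Psi_d=\Psi-dh\langle\delta,w\rangle$ and $\nu=a(v-p)+2Hv$. At $\delta=0$ the partial derivatives are

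$$\begin{aligned}\partial_p\Psi_d&=p+(1-a')rw+a'rq+a(v-p)-\lambda_0\nu,\\\partial_w\Psi_d&=(1-a')(w+rp)-\lambda_1\nu,\\\partial_q\Psi_d&=a'(q+rp)+2H'q-\lambda_2\nu,\\\partial_\delta\Psi_d&=-\beta hp-dhw-2H'q+2H\kappa v.\end{aligned} \tag{8}$$

### 3.2 The scalar weights

Suppose that $H=H'+h$ and $\rho=r^2\rho'$, with the remaining parameters given by (4). Then $u=h\alpha+r^2u'$ and

$$u(N-N')=h(2-\alpha Y'). \tag{9}$$

In particular, $N\ge N'+h$ if and only if $\alpha Y'\le1+\rho$. Define

$$2H(\lambda_0,\lambda_1,\lambda_2)=\bigl(h,\ (1-a')h,\ 2H'+a'h\bigr),\qquad \kappa_0=\frac{u'(N'+r)}{u(N-1)} . \tag{10}$$

These satisfy

$$\lambda_2=\frac{H'(N'+r)}{H(N'-1)},\qquad \kappa_0=\lambda_2\,\frac{N(N'-1)}{N'(N-1)}. \tag{11}$$

**Lemma 3.2 (Reduction to two variables).** Assume $Y'\ge1$ and $\alpha Y'\le1+\rho$. Then the weights (10) are nonnegative and satisfy (6). Suppose also that

$$2H\kappa=2H'+(\beta+d)h,\qquad h\beta=ru'+\kappa u+dhr. \tag{12}$$

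Then $\Psi_d=\mathsf A\|\xi\|^2-2\mathsf B\langle\xi,\delta\rangle+\mathsf C\|\delta\|^2$, where $\xi$ is a linear combination of $p,w,q$ and

$$\mathsf A=\frac{N'}{N'-1}(H'-H\lambda_2\kappa_0)\ge0,\qquad\mathsf B=H'-H\lambda_2\kappa,\qquad\mathsf C=H'-H\kappa^2 .$$

*Proof.* We have $a'\le1$. The two conditions in (6) follow from $h\le N-1$ and $N'+h\le N$, respectively.

At $(p,w,q,\delta)=(1,1,1,0)$ we have $v=1$ and $\nu=2H$. All derivatives in (8) vanish, by (10) and the first equation in (12).

At $(1,-r,-r/N',0)$, the identity $a'(1-1/N')=u'$ gives $2Hv=h\alpha+r^2u'=u$. Thus $v=1/N$, $a(v-p)=-u$ and $\nu=0$. The four derivatives are

$$1-r^2+r^2u'-u,\qquad0,\qquad ru'-ru',\qquad-\beta h+dhr+ru'+\kappa u,$$

and again all vanish.

Subtracting a combination of these two kernel vectors makes $p=w=0$. The coefficients can then be read from $\Psi$, using $a/2+H=HN/(N-1)$ and (11). Finally, $u(N-1)=u'(N'-r^2)+h^2$, which gives

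$$H'-H\lambda_2\kappa_0=H'\left[1-\frac{u'(N'+r)^2}{u(N-1)(N'-1)}\right]=\frac{H'h^2(Y'-1)}{u(N-1)(N'-1)}\ge0. \qquad∎$$

### 3.3 Steps from a feasible point

If some $s_0\in\partial\psi(x)$ is given, we will need a variant of (5) with the term

$$\mathcal R_d=-dE_\psi(x,S)+dh\langle s_0-S,\,g+s_0\rangle-\tfrac{dh}2\|s_0-S\|^2 \tag{13}$$

added to its right side. We call $d\ge0$ *admissible* if this variant holds. Since $\mathcal R_d$ does not involve $G$, Lemma 2.3 preserves admissibility.

**Proposition 3.3.**

(a) A single step from any $x$ satisfies $\mathcal P(r^2,h,1)$, and every $d\ge0$ is admissible.

(b) Let $x\in\operatorname{dom}\psi$ and $\rho=r^2\rho'$. Suppose that the tail satisfies $\mathcal P(\rho',H',b')$, with $b'\ge u'$, $Y'\ge1$ and $\alpha Y'\le1+\rho$. Put

$$\mu=\frac{1+\rho-\alpha Y'}{N'+r},\qquad b=u+r\mu .$$

Then $u\le b\le1$, and the run satisfies $\mathcal P(\rho,H'+h,b)$. A number $d\ge0$ is admissible if

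$$d\le\mu+b'-u'\qquad\text{and}\qquad d\le\frac{2-\alpha Y'}{N'-1}. \tag{14}$$

In particular, every $d\in[0,\mu]$ is admissible.

*Proof.* For (a), apply Lemma 3.1 with $a'=H'=\beta=\kappa=0$, $\lambda=(\frac12,\frac12,0)$, $H=h$ and $a=2\alpha$. Expansion gives $\Psi=0$.

For (b), use (10) with $\kappa=\kappa_0$, and define $\beta$ by $h\beta=ru'+\kappa u$. Both equations in (12) then hold with $d=0$. By (9), $h\mu(N'+r)=u(N-N'-h)$, and substitution gives

$$\beta=\frac{u'(rN+N')}{h(N-1)}=u'-\kappa\mu=\kappa b. \tag{15}$$

Hence $0\le\beta\le b'$. The inequality $b\le1$ rearranges to $Y'\ge1$. Also $0\le\kappa\le\lambda_2\le1$ by (11), so concavity of $S\mapsto\ell_S(x)$ gives

$$(1-\beta)\ell_s(x)+\beta\ell_{S'}(x)\le(1-b)\psi(x)+b\,\ell_S(x).$$

In Lemma 3.2 we now have $\mathsf A\ge\mathsf B\ge0$. Therefore, by (9) and (11),

$$\Psi\ge(\mathsf C-\mathsf B)\|\delta\|^2=H\kappa(\lambda_2-\kappa)\|\delta\|^2=\frac{h\kappa^2}2\cdot\frac{2-\alpha Y'}{N'-1}\|\delta\|^2. \tag{16}$$

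Together with (7), this proves (5), with unused slack $\Psi+(b'-\beta)E_\psi(x^+,S')$.

It remains to prove admissibility. The subgradient inequality at $x$ gives

$$E_\psi(x^+,S)\ge E_\psi(x,S)-h\langle s_0-S,p\rangle.$$

Insert $p=(g+s_0)-(s_0-S)+\kappa\delta$ and apply Young's inequality to obtain

$$-\mathcal R_d\le dE_\psi(x^+,S)+\tfrac{dh\kappa^2}2\|\delta\|^2\le d\kappa E_\psi(x^+,S')+\tfrac{dh\kappa^2}2\|\delta\|^2 .$$

In case (a) the right side is zero. In case (b), (14)–(16) show that it is at most the unused slack. ∎

### 3.4 The first step

The next proposition does not require $x\in\operatorname{dom}\psi$.

**Proposition 3.4.** Let $\rho=r^2\rho'$ and $H=u/(2\rho)$, so that $Y=1$. Suppose that the tail satisfies $\mathcal P(\rho',H',b')$ with $b'\ge u'$. Then the run satisfies $\mathcal P(\rho,H,1)$ in each of the following cases.

(a) $\alpha\le2\rho$ and $Y'=1$.

(b) $r\ge\frac12$, $H'=H-h$ and $1\le Y'\le2$, and the number $d=(Y'-1)/(N'+r)$ is admissible for the tail with $s_0=s$.

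*Proof.* In both cases we take $a=1$ and $\beta=\kappa\in[0,1]$ in Lemma 3.1. The two terms of (7) involving $\ell$ then sum to at most $\ell_S(x)$.

(a) Here $a'=1$. Put $\chi=u/(r+\rho)$, which is at most one because $\alpha\le2\rho$. Choose

$$\lambda=(1-r\chi,\,0,\,r\chi),\qquad\beta=\kappa=\frac{ru'}{r+\rho}.$$

Then $\Psi$ does not depend on $w$. At $(p,q,\delta)=(1,-r\rho',0)$ we have $v=\rho$ and $\nu=0$, so (8) shows that this vector is in the kernel. We may therefore set $p=0$, where

$$2\rho'\Psi=(1-\chi^2)\|q\|^2-2u'(1-\chi^2)\langle q,\delta\rangle+u'\bigl(1-\chi^2u'/u\bigr)\|\delta\|^2 .$$

This is nonnegative because $u'\le u\le1$.

(b) Since $\alpha Y'\le1$, Lemma 3.2 applies. Choose $\beta=\kappa=(N'-1)/(N'+r)$. Then

$$1-\kappa=\frac h{N'+r},\qquad\kappa-d=\frac{2H'}{N'+r}\le u' .$$

These identities give the first equation in (12). After multiplication by $N'+r$, the second equation becomes

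$$(r+\rho)(N'-1)=ru'(N'+r)+hr(Y'-1).$$

Both sides equal $rN'+r^2Y'-r-\rho$. Furthermore, $\mathsf B=0$ by (11), and

$$\mathsf C+\frac{dh}2=\frac{h\kappa}2(1-\kappa-d)=\frac{h\kappa\,(h+1-Y')}{2(N'+r)}\ge0 .$$

With (13) added, the tail inequality gives $E_\psi(x^+,S')$ the weight $b'+d\ge\beta$. It also contains the terms $dh\langle\delta,w\rangle-\frac{dh}2\|\delta\|^2$. The total remainder after applying (7) is thus $\Psi_d+\frac{dh}2\|\delta\|^2$, which is nonnegative. ∎

### 3.5 The upper bound

The following proof uses Lemma 4.1, which is established in the next section.

**Theorem 3.5.** Let $\rho=(h-1)^{2n}$. If $\bar h_n\le h<2$, then $C_n(h)\le\rho/(2(1-\rho))$. If $0<h\le\bar h_n$, then $C_n(h)\le1/(4nh)$.

*Proof.* First let $h\ge\bar h_n$. Use the subscript $k$ for the quantities (4) attached to $\rho_k=r^{2k}$ and $H_k=kh$.

The function $k\mapsto\log(1+2kh)+2k\log r$ is concave, vanishes at $0$, and is nonnegative at $n$. Hence $Y_k\ge1$ for $1\le k\le n$.

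With $\vartheta=-\log r$ we have $N_k=hk(1+\coth k\vartheta)$. Since $k\coth k\vartheta$ increases with $k$, we get $N_k\ge N_{k-1}+h$. By (9), this means $\alpha Y_{k-1}\le1+\rho_k$.

Proposition 3.3 now shows by induction that, for $1\le k\le n$,

$$\text{every $k$-step run from $\operatorname{dom}\psi$ satisfies }\mathcal P(\rho_k,kh,b_k),\text{ with }b_k\ge u_k. \tag{17}$$

Put $H=(1-\rho)/(2\rho)$, so $H\le nh$. We claim that the full run satisfies $\mathcal P(\rho,H,1)$.

- If $n=1$, use Proposition 3.3(a) and Lemma 2.3.
- If $n\ge2$ and $\alpha\le2\rho$, lower the parameter $H_{n-1}$ in (17) until $Y'=1$, and use Proposition 3.4(a).
- If $n\ge2$ and $\alpha>2\rho$, use Lemma 4.1 and Proposition 3.4(b).

Lemma 2.2 gives the first assertion. At $h=\bar h_n$ the bound equals $1/(4n\bar h_n)$. For $h<\bar h_n$, regard $f$ as $(\bar h_n/h)$-smooth and apply this case. ∎

## 4 Admissibility of the extra multiplier

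**Lemma 4.1.** Let $n\ge2$, $\bar h_n\le h<2$, $\rho=r^{2n}$ and $H=(1-\rho)/(2\rho)$. Suppose that $\alpha>2\rho$. Then the run from $x_1$ satisfies all hypotheses on the tail in Proposition 3.4(b).

*Proof.* We first reduce the claim to scalar bounds and then verify them.

**Reduction.** For $i=1$, and also for $i=2$ when $n\ge3$, define

$$y_i(r,\rho)=\frac{1-(1+2i(1+r))\rho}{r^{2i}-\rho}.$$

This is the value of $Y$ for the parameters $(\rho/r^{2i},\,H-ih)$. Single primes refer to $i=1$. Thus $Y'=y_1$, and $y_1>1$ because $\alpha>2\rho$.

If $n=2$, Proposition 3.3(a) and Lemma 2.3 give everything except $y_1\le2$.

Let $n\ge3$, and use double primes for the run from $x_2$. Lower its parameter in (17) to

$$H''=\max\{H-2h,\ u''/(2\rho'')\}\le(n-2)h .$$

Then $Y''=\max\{1,y_2\}\le Y_{n-2}$. So Proposition 3.3(b) applies to the step from $x_1$. Afterwards, lower $H''+h$ to $H'=H-h$.

We have $N''\le N'$. This follows from (9) if $H''=H-2h$, and from $N''=1/\rho''\le1/\rho'\le N'$ otherwise. Hence $d\le(y_1-1)/(N''+r)$. Put

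$$Z=y_1-1+\alpha\max\{1,y_2\}.$$

The two conditions (14) for the step from $x_1$ then follow from

$$\frac{Z-1-\rho'}{N''+r}\le b''-u''\qquad\text{and}\qquad Z\le2. \tag{18}$$

**Scalar bounds.** Substitution in (3) shows that $\bar h_n-1$ exceeds

$$0.6,\quad\tfrac23,\quad0.714,\quad0.747,\quad0.772,\quad0.81\qquad\text{for }n=2,3,4,5,6,9,$$

respectively. The concavity argument in Theorem 3.5 shows that $\bar h_n$ is nondecreasing in $n$.

Because $(1+2ih)r^{2i}\ge1$, decreasing $\rho$ at fixed $r$ cannot decrease $y_i$. Decreasing $r$ afterwards increases the numerator and decreases the denominator. Thus $r\ge r_0$ and $\rho\ge\rho_0$ imply $y_i(r,\rho)\le y_i(r_0,\rho_0)$ in every row below.

| Case | $r_0$ | $\rho_0$ | $y_1<$ | $Z<$ | $\rho'>$ |
|---|---|---|---|---|---|
| $n=2$ | $0.6$ | $0.129$ | $1.99$ | | |
| $n=3$ | $2/3$ | $0.087$ | $1.75$ | $1.75$ | |
| $n=4,\ r\le0.722$ | $0.714$ | $0.0675$ | $1.59$ | $1.284$ | $0.132$ |
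| $n=4,\ r>0.722$ | $0.722$ | $0.0738$ | $1.51$ | $1.089$ | $0.141$ |
| $n=5$ | $0.747$ | $0.054$ | $1.51$ | $1.062$ | $0.096$ |
| $n\ge6,\ r\le0.81$ | $0.772$ | $1/30$ | $1.51$ | $1.026$ | $0.033$ |
| $n\ge6,\ r>0.81$ | $0.81$ | $0$ | $1.53$ | $0.97$ | $0$ |

The first five rows use $\rho\ge r_0^{2n}$ and $\rho'\ge r_0^{2n-2}$. In the sixth row $n\le8$, so $\rho'\ge\rho\ge1/(1+16\cdot1.81)>1/30$.

Thus $y_1<2$ always, and $Z<2$ whenever $n\ge3$. In the last four rows $Z<1+\rho'$, so (18) holds. It remains to check the first condition of (14) in the second and third rows.

For $n=3$ we have $b''=1$. Hence $d\le Y'/N'=\rho'\le\rho''=b''-u''$, which suffices.

For $n=4$ and $0.714\le r\le0.722$,

$$N''+r\ge\frac{r^{-8}-1-4h}{1-r^4}+r>8.3.$$

Proposition 3.3(b), with $N_1=2/\alpha$, gives

$$b''-u''=\frac{r(1-r^2)^2}{2/\alpha+r}>0.02 .$$

The left side of the first inequality in (18) is less than $0.152/8.3<0.019$. ∎

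## 5 Sharpness and the optimal constant stepsize

*Proof of Theorem 1.1.* We use three examples.

**A linear objective.** Let $\psi$ be the indicator of $[0,\infty)$, let $f(x)=x/(2\sum_ih_i)$, and let $x_0=1$. Then $x_\star=0$, $x_n=\frac12$, and

$$F(x_n)-F(x_\star)=\frac1{4\sum_ih_i}. \tag{19}$$

**A quadratic objective.** Let $f(x)=x^2/2$, $\psi=0$ and $x_0=1$, so that $F(x_n)=\rho/2$. Taking $z=0$ gives $\tau_n(h)\ge\rho/2$ for every $h>0$. For $h<2$, taking $z=\rho$ gives $C_n(h)\ge\rho/(2(1-\rho))$.

These two examples and Theorem 3.5 determine $C_n(h)$ on $(0,2)$. They also determine $\tau_n(h)$ for $h\le\bar h_n$.

**A quadratic on a half-plane.** Let $1<h<2$ and $\sigma^2=\rho(r+\rho)/(nh)$. On $\mathbb R^2$ take $f(\xi,\eta)=\sigma\xi+\eta^2/2$, and let $\psi$ be the indicator of

$$\{(\xi,\eta):\ \sigma\xi+\rho(\eta-\rho)\ge0\}.$$

The point $x_\star=(0,\rho)$ is a minimizer. From $x_0=(2nh\sigma,1)$, the gradient steps produce $x_i=((2n-i)h\sigma,(-r)^i)$. These points are feasible, because $(2n-i)h\sigma^2\ge\rho(r+\rho)$. So they are the iterates of (1), and

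$$F(x_n)-F(x_\star)=\tfrac\rho2\bigl[2(r+\rho)+1-\rho\bigr],\qquad\|x_0-x_\star\|^2=4nh\rho(r+\rho)+(1-\rho)^2 .$$

Consequently,

$$\frac1{2\tau_n(h)}\le\frac{2(r+\rho)\cdot2nh+(1-\rho)\cdot(\rho^{-1}-1)}{2(r+\rho)+(1-\rho)}. \tag{20}$$

**Optimality.** Write $\bar h=\bar h_n$. It remains to show that $\tau_n(h)>1/(4n\bar h)$ for $h>\bar h$. If $\rho>1/(2n\bar h)$, the quadratic example suffices.

Otherwise $\rho\le1/(3n)$. By (3) and the mean value theorem,

$$2n\bar h-(\rho^{-1}-1)=(\bar h-1)^{-2n}-r^{-2n}\ge\frac{2n(h-\bar h)}{r\rho}.$$

The right side of (20) is therefore less than $2n\bar h$, provided that

$$\frac{1-\rho}{\rho}>2r(r+\rho).$$

For $n=1$, the left side is at least $2$ and the right side is $2(r^2+r^3)<4/3$. For $n\ge2$, the left side is at least $5$ and the right side is less than $4$. ∎

**Corollary 5.1.** If $1<h<2$ and $\rho^{-1}-1<2nh\le\rho^{-1}$, then $\tau_n(h)>\max\{1/(4nh),\rho/2\}$. This holds on a nonempty interval immediately to the right of $\bar h_n$.

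*Proof.* The right side of (20) is a strict convex combination of $2nh$ and $\rho^{-1}-1$. ∎

All three examples are projected gradient descent on quadratic or linear objectives. The constants in Theorem 1.1 are therefore already sharp for that class.

**Remark 5.2.** If $\psi=0$, then $S=0$ and $f^*(G)\ge\langle G,x_\star\rangle-f(x_\star)+\|G\|^2/2$. For $\bar h_n\le h<2$, (17) and Lemma 2.3 then give $f(x_n)-f(x_\star)\le\rho\|x_0-x_\star\|^2/2$. With rescaling, this recovers the theorem of [10]. Proposition 3.4 and Section 4 are needed only because of the proximal term.

## 6 Composed schedules

We recall the two joins of [8, 15]. Let $\mathbf a,\mathbf b$ be schedules, and put

$$R_1=1+\textstyle\sum a_i,\qquad R_2=1+\sum b_i,\qquad W_2=1+2\sum b_i.$$

Both joins have the form $[\mathbf a,1+r,\mathbf b]$ with $r>0$:

$$\mathbf a\bowtie\mathbf b:\ \ r(R_1+R_2+r)=R_1R_2,\qquad\qquad\mathbf a\triangleright\mathbf b:\ \ W_2(R_1-r)=2r^2 .$$

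Let $\mathcal S$ be the class generated by $\bowtie$ from the empty schedule and the balanced constant schedules of [16]. The latter have $n$ steps of size $h>1$ with $(1+nh)(h-1)^n=1$. Let $\mathcal F$ be the smallest class that contains the empty schedule and contains $\mathbf a\triangleright\mathbf b$ whenever $\mathbf a\in\mathcal S$ and $\mathbf b\in\mathcal F$.

Omitting the constant schedules from the generators gives the basic $f$-composable schedules. We prove Theorem 1.2 for every $\mathbf b\in\mathcal F$.

### 6.1 Monotone certificates

For a schedule $(h_0,\dots,h_{n-1})$, set $h_n=1$ and

$$R=1+\sum_{i<n}h_i,\qquad W=1+2\sum_{i<n}h_i.$$

Index matrices by $\{0,\dots,n\}$. The trajectory matrix $B$ is lower triangular, with $B_{ii}=1$ and $B_{ij}=h_j$ for $j<i$. For any matrix $X$, write

$$X[i,j]=\frac1{h_i}\sum_{l>j}X_{il},\qquad0\le j<n .$$

Call an array $(K_{ij})$ *monotone* if $K_{i-1,j}\le K_{ij}$ whenever $i\ne j+1$.

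An *$s$-certificate* is a matrix $C$ with nonnegative off-diagonal entries such that $(C[i,j])$ is monotone and

$$C\mathbf 1=0,\qquad C^\top\mathbf 1=(h_0,\dots,h_{n-1},1-R)^\top,$$

$$CB+B^\top C^\top=\operatorname{diag}\bigl((h_i(2-h_i))_{i<n},\,1-R^2\bigr).$$

An *$f$-certificate* is a matrix $M$ with nonpositive off-diagonal entries such that

$$m:=M\mathbf 1>0,\qquad M^\top\mathbf 1=We_n,\qquad MB+B^\top M^\top=mm^\top+We_ne_n^\top, \tag{21}$$

and such that the following array $\Pi$ is monotone. With $\omega_i=m_i/h_i$ and $t_j=M[n,j]/m_n$,

$$\Pi_{-1,j}=t_j,\qquad\Pi_{ij}=\omega_it_j-M[i,j]\quad(0\le i\le n).$$

The recursions in the next proof are matrix forms of the gluing arguments in [8, 15]. The additional property we need is monotonicity.

**Lemma 6.1.** Every schedule in $\mathcal S$ has an $s$-certificate, and every schedule in $\mathcal F$ has an $f$-certificate.

*Proof.* **Base cases.** For the empty schedule, take $C=[0]$ and $M=[1]$.

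For a balanced constant schedule, [16, Sections 3–4] constructs a matrix which, multiplied by $h$, satisfies the three identities above. It is a positive combination of interval modes. The mode on $[i_0,i_1]$ has zero row sums. In row $i$, its entries inside the interval are $h(i-i_0+1)-1$ to the right of the diagonal and $1+h(i_1-i)$ to the left.

For $i_0\le j<i_1$, the sum of row $i$ over the columns $l>j$ is therefore

$$(i_1-j)\bigl(h(i-i_0+1)-1\bigr)\quad(i_0\le i\le j),\qquad-(j-i_0+1)\bigl(1+h(i_1-i)\bigr)\quad(j<i\le i_1).$$

All other such sums vanish. This array is monotone. It remains so after division by $h_i$, because $(1+h)/h\ge1$.

In both joins, let $\mathbf a$ occupy the indices $0,\dots,k$ and $\mathbf b$ the indices $k+1,\dots,n$. Put $\theta=R_1/r>1$.

**The $s$-join.** Put $c=(\theta^2-1)/2$. The join equation gives $\theta=R/R_2$ and $c(R_2-r)=R_1+r$. Define

$$C=(C^{\mathbf a}\oplus\theta^2C^{\mathbf b})+c\,\Gamma,\qquad\Gamma=re_k(e_n-e_k)^\top+\sum_{i>k}h_ie_i(e_k+e_n-2e_i)^\top .$$

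The signs and the row and column sums follow directly. The only possibly nonzero entries of $\Gamma B$ are, for $i,j>k$,

$$(\Gamma B)_{kk}=r^2,\quad(\Gamma B)_{kj}=rh_j,\quad(\Gamma B)_{ik}=-rh_i,\quad(\Gamma B)_{ij}=h_i(h_j-2B_{ij}).$$

Thus $\Gamma B+B^\top\Gamma^\top$ is diagonal. Its entries are $2r^2$ at $k$, $2h_i(h_i-2)$ for $k<i<n$, and $-2$ at $n$. Adding the two blocks gives the required diagonal.

For monotonicity, first let $j<k$. Column $j$ of the array is that of $\mathbf a$, with its last, nonpositive entry divided by $h_k\ge1$, followed by zeros.

Now let $j\ge k$. The entries of column $j$ are:

- $0$ for $i<k$;
- $cr/h_k\le c$ for $i=k$;
- $c+\theta^2C^{\mathbf b}[i,j]\ge c$ for $k<i\le j$;
- $-c+\theta^2C^{\mathbf b}[i,j]$ for $i>j$, where $C^{\mathbf b}[i,k]=0$.

Both kinds of column are monotone.

**The $f$-join.** Now $\theta(\theta-1)W_2=2R_1$ and $W=\theta^2W_2$. Define

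$$M=\Bigl(\bigl(\operatorname{diag}(h_0,\dots,h_{k-1},1+R_1)-C^{\mathbf a}\bigr)\oplus\theta^2M^{\mathbf b}\Bigr)-\theta(\theta-1)\,m^{\mathbf b}e_k^\top,$$

where $m^{\mathbf b}$ is extended by zeros. Then $m=(h_0,\dots,h_{k-1},1+R_1,\theta m^{\mathbf b})$ and $M^\top\mathbf 1=We_n$.

Within each block, the last identity in (21) follows from the certificate of that block. For $j\le k<i$ we have $(MB)_{ji}=0$. Moreover, $(MB)_{ij}=m_ih_j$ if $j<k$, and $(MB)_{ik}=m_i(1+\theta r)=m_im_k$. This proves (21).

For $j<k$ we have $t_j=1$. Column $j$ of $\Pi$ starts with $1$. It then has the entries $1+C^{\mathbf a}[i,j]$ for $i\le j$ and $C^{\mathbf a}[i,j]$ for $j<i<k$, followed by $C^{\mathbf a}[k,j]/h_k$ and zeros. It is monotone.

For $j\ge k$, the column equals $t_j$ for $i<k$, and $\omega_kt_j$ at $i=k$, where

$$1\le\omega_k=\frac{1+R_1}{1+r}\le\theta .$$

If $j=k$, the remaining entries vanish. If $j>k$, they are the entries of $\theta^2\Pi^{\mathbf b}$ after its initial one. That initial entry equals $\theta t_j\ge\omega_kt_j$, so this column is monotone too. ∎

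### 6.2 Transfer to the composite problem

**Proposition 6.2.** If a nonempty schedule has an $f$-certificate, then each of its runs from $x\in\operatorname{dom}\psi$ satisfies $\mathcal P\bigl(\frac1W,\frac{W-1}2,1-\frac1W\bigr)$. For these parameters $Y=1$.

*Proof.* Write $g_i=\nabla f(x_i)$ and $x_{j+1}=x_j-h_j(g_j+s_j)$, so that $s_j\in\partial\psi(x_{j+1})$.

Apply the last identity in (21) to $\mathbf 1$, and use $M^\top\mathbf 1=We_n$. This gives, for $0\le i<n$,

$$\sum_{j<n}h_jt_j=W-1,\qquad\sum_{j<n}h_j\Pi_{ij}=W,\qquad\sum_{j<n}h_j\Pi_{ji}=W(t_i-1). \tag{22}$$

For $j<n$ we have $(MB)_{ij}=M_{ij}+h_ih_jM[i,j]$. The off-diagonal entries of (21) therefore give

$$M[i,j]+M[j,i]\ge\omega_i\omega_j\quad(i\ne j,\ i,j<n),\qquad t_i\ge\omega_i>0 \quad(i<n). \tag{23}$$

Define convex combinations $G,S$ by

$$WG=\sum_{i\le n}m_ig_i,\qquad(W-1)S=\sum_{j<n}h_jt_js_j.$$

**The smooth term.** The signs of $M$ give $\sum_{i,l}M_{il}\,\varepsilon(x_l,g_i)\le0$. Expand this sum using

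$$x_l-g_l=x-(Bg)_l-\sum_{j<l}h_js_j.$$

By (21) and convexity of $f^*-\frac12\|\cdot\|^2$, we obtain

$$Wf(x_n)\le W\bigl(\langle G,x\rangle-f^*(G)\bigr)-\tfrac{W(W-1)}2\|G\|^2-\sum_{i\le n,\,j<n}h_ih_jM[i,j]\langle g_i,s_j\rangle. \tag{24}$$

**The proximal term.** Put $P_{jl}=h_j(\Pi_{l-1,j}-\Pi_{lj})$ for $j<n$ and $0\le l\le n$. Monotonicity says that $P_{jl}\le0$ unless $l=j+1$. Hence $\sum_{j,l}P_{jl}E_\psi(x_l,s_j)\le0$.

Since $\Pi_{nj}=0$, row $j$ of $P$ sums to $h_jt_j$. By (22), the column sums form the vector $We_n-e_0$. Therefore

$$W\psi(x_n)\le\psi(x)+(W-1)\ell_S(x)-\sum_{i,j<n}h_ih_j\Pi_{ij}\langle g_i+s_i,s_j\rangle. \tag{25}$$

**The remainder.** The mixed terms in (24) and (25) add to $-W(W-1)\langle G,S\rangle$. Consider the symmetric matrix

$$\Lambda_{ij}=h_ih_j\Bigl(\Pi_{ij}+\Pi_{ji}-\frac W{W-1}t_it_j\Bigr),\qquad 0\le i,j<n .$$

Its row sums vanish by (22). By (23), for $i\ne j$,

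$$\Lambda_{ij}\le-h_ih_j(t_i-\omega_i)(t_j-\omega_j)\le0 .$$

So $\Lambda$ is a graph Laplacian and is positive semidefinite. It follows that

$$\sum_{i,j<n}h_ih_j\Pi_{ij}\langle s_i,s_j\rangle\ge\tfrac{W(W-1)}2\|S\|^2 .$$

Adding (24) and (25) and dividing by $W$ gives (5). ∎

*Proof of Theorem 1.2.* If $\mathbf b$ is empty, then $\mathbf h=[3/2]$, which is covered by Theorem 1.1.

Otherwise, Lemma 6.1 and Proposition 6.2 show that the run from $x_1$ satisfies $\mathcal P(\rho',H',u')$, with $\rho'=1/W_2$ and $Y'=1$. The first step $h_0=1+r$ solves $W_2(1-r)=2r^2$. Hence $\rho=r^2/W_2$ satisfies

$$1-r=2\rho,\qquad\frac1\rho=W_2+2h_0=1+2\sum_ih_i .$$

Proposition 3.4(a) applies with $H=\sum_ih_i$, and Lemma 2.2 gives the bound. Example (19) attains it. Finally, $4h_0>2$ gives the comparison with the smooth constant of $\mathbf b$. ∎

## 7 Conclusion

Adding a proximal term does not change the minimax optimal constant stepsize. It changes the optimal constant only from $1/(4n\bar h_n+2)$ to $1/(4n\bar h_n)$. For the optimized long-step schedules, it costs at most one iteration. If those schedules are minimax optimal for smooth problems, as conjectured in [8] with numerical support from [6], then the composite minimax value at horizon $n$ lies between the smooth values at horizons $n$ and $n-1$.

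One range is not fully resolved. For the suboptimal stepsizes $\bar h_n<h<2$, we determine $C_n(h)$ exactly, but we determine $\tau_n(h)$ only within a factor $1/(1-(h-1)^{2n})$. Corollary 5.1 shows that an exact formula for $\tau_n$ must contain a third regime, in addition to the linear and quadratic ones.

## 8 Disclosure

This manuscript, including its proofs, was produced by an AI system and has not been refereed. No solver output is used. The decimal bounds in Section 4 are evaluations of the displayed rational expressions.
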